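# What Novelty-Filtered Self-Training Optimises: A Majorisation Theorem and the Limiting Discovery Exponent of Iterative LLM-Based Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative LLM-based search samples programs, keeps those that are both good and new, and fine-tunes on everything it has kept. Its existing convergence theory assumes that the corpus looks like a sample of the generator's good outputs. The novelty filter breaks this assumption. We analyse the process with the filter in place, with finite batches, and with an arbitrary smooth parametric generator such as a LoRA-adapted transformer. Define the *discovery cost* of a generator as the number of samples it needs to produce $D$ distinct good programs. We prove four main results. (1) Up to a small explicit error, the shifted fine-tuning loss majorises the cumulative log discovery cost, simultaneously at all parameters. (2) For every verifier with a rich set of good programs, the process is asymptotically stationary for this cost. (3) When frozen generators have cost $D^{V(\theta)+o(1)}$ and $V$ satisfies a Sard condition, the process almost surely has cost $D^{V^*+o(1)}$ for a stationary value $V^*$. With large batches and a non-stationary start, $V^*<V(\theta_0)$ with high probability, so self-training improves the scaling exponent of discovery. (4) A finite-state generator that tracks the verifier's state reaches the globally optimal exponent from every start. Under exact deduplication, the projection error of fine-tuning is asymptotic to the logarithm of the number of samples per discovery.

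## 1 Introduction

Khalid et al. (2026) and Adhikari et al. (2026a) search for neural architectures by repeatedly sampling programs from a large language model (LLM). A program is kept if its accuracy passes a threshold and a novelty filter finds no near-duplicate in the corpus. Adhikari et al. (2026b) formalise a loop in which the LLM is refitted to the growing corpus after each batch, and they interpret it as a parametric Cross-Entropy (CE) method. Their convergence argument assumes that the corpus approaches the current generator conditioned on being elite, and that projection onto the LoRA family preserves improvements in quality. They leave convergence rates under the LoRA constraint open.

The first assumption fails under a novelty filter. A likely program and an unlikely one each enter the corpus only once, and new admissions come from ever further out in the tail. The basic questions are therefore open for the filtered algorithm. *What does it optimise? Does it converge? Does fine-tuning make discovery faster than sampling from the frozen model?*

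Our main contribution is to identify the objective. Maximum likelihood on a novelty-filtered corpus is a majorisation–minimisation scheme for the number of samples needed to discover distinct elite programs. The algorithm never computes this quantity. The identification needs no expressiveness, convexity or monotone-projection assumption. It leads to an almost sure growth law for the corpus, and to a polynomial advantage over the base model.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the theorems with proof sketches. Section 5 solves an example exactly, and Section 6 discusses the scope of the results. Complete proofs are in Appendix A.

## 2 Related Work

**Cross-Entropy methods and self-training.** Refitting a model to its successful samples is the CE method (de Boer et al., 2005). It is also an EM algorithm for the probability of success (Dayan and Hinton, 1997). Ferbach et al. (2024) show that retraining on curated samples increases expected reward. Gerstgrasser et al. (2024) and Barzilai and Shamir (2025) study when accumulating data prevents collapse. These analyses retain repeated samples. Adhikari et al. (2026b) use the novelty filter to obtain a positive entropy bound at each finite cycle.

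**Discovery rates.** The number of distinct outcomes in samples from a fixed law is classical (Karlin, 1967), as are power laws for random typing (Conrad and Mitzenmacher, 2004). The closest work on adaptive generators is NOVA (Avestimehr et al., 2026). It obtains a cost of order $D^\alpha$ when cumulative exposure has a Zipf tail with exponent $\alpha$. For an anchored retraining rule, it shows that this exponent is inherited from the base distribution. Here the exponent is determined by the maximum-likelihood dynamics, and it can be strictly better than that of the base model.

**Majorisation–minimisation.** Our recursion has the form of stochastic majorisation–minimisation (Mairal, 2013). In that theory the data are i.i.d. and the surrogate majorises the objective by construction. Here the data depend on the whole history, and the majorisation is the main thing to prove. Using non-critical values as barriers is standard in stochastic approximation (Benaïm, 1999).

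**Other tools.** We use the domination of the hard-core model by independent percolation (see Georgii et al., 2001), and we bound a partition function by integrating its occupancy, as in Davies et al. (2017). Our likelihood-ratio step is the no-hypercompression inequality (see Grünwald, 2007). The finiteness of stationary values follows the o-minimal approach of Bolte et al. (2007). Optimising a spectral radius row by row is also a known technique (Protasov, 2016).

## 3 Mathematical Framework

### 3.1 Programs, Generators and Filters

**Definition 1 (Programs and Elite Set).** A program is a finite string over a finite nonempty vocabulary $\Sigma$, followed by an end token. Its length $|a|$ includes the end token. The elite set $\mathcal E$ is a fixed set of programs, for example the architectures whose accuracy passes a threshold.

The trainable parameters range over a compact convex set $\Theta\subset\mathbb R^d$. Fix a compact convex set $\Theta^+$ that contains $\Theta$ in its interior and lies in a ball of radius $\rho$. For $\theta\in\Theta^+$, let
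$$p_\theta(a)=\prod_j\pi_\theta(a_j\mid a_{<j}),\qquad \ell_\theta(a)=-\log p_\theta(a).$$

**Assumption 1 (Smooth Generator).** For every prefix and token $\sigma$, the function $\theta\mapsto-\log\pi_\theta(\sigma\mid\text{prefix})$ is $C^2$. Its value, gradient norm and Hessian norm are at most $K$ on $\Theta^+$.

By compactness, this holds for every softmax transformer with smooth activations and a finite sliding context window. The parameter may consist of LoRA factors of any rank.

**Definition 2 (Novelty Filter).** A filter is a reflexive, symmetric *conflict* relation on programs. A set is *separated* if no two distinct members conflict.

**Assumption 2 (Filter and Elite Set).**

(a) Every program conflicts with at most $\kappa$ members of any separated set.

(b) There is $R$ such that, for every integer $D\ge2$, some separated set consists of $D$ elite programs of length at most $R\log D$.

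Part (a) holds with $\kappa=1$ for exact deduplication and for every equivalence relation, including semantic ones. It also holds for a MinHash filter that declares a conflict when two signatures agree in at least $r$ of $k$ positions. Two programs that agree with $a$ on the same $r$ positions conflict with each other, so $\kappa\le\binom kr$. Part (b) says that the number of distinct elite programs grows exponentially with length. Assumptions 1 and 2 are in force throughout.

### 3.2 The Iterative Process

Let $\mathcal L$ be a static corpus of $m$ programs, and let $w_1,w_2,\dots$ be the admitted programs in order. The training loss after $D$ admissions is
$$J_D(\theta)=\sum_{a\in\mathcal L}\ell_\theta(a)+\sum_{i\le D}\ell_\theta(w_i).$$

**Definition 3 (Novelty-Filtered Self-Training).** Start from $\theta_0\in\Theta$ and $D_0=0$. Cycle $t=0,1,\dots$ has three steps.

1. **Generate.** Draw $N$ independent programs from $p_{\theta_t}$.
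2. **Filter.** Examine them in order. Admit a program if it is elite and conflicts with neither a member of $\mathcal L$ nor a previously admitted program. Let $D_{t+1}$ be the total number admitted so far.
3. **Fine-tune.** With $D=D_{t+1}$, choose $\theta_{t+1}\in\Theta$ so that
$$J_D(\theta_{t+1})\le J_D(\theta_t),\qquad \langle\nabla J_D(\theta_{t+1}),\theta-\theta_{t+1}\rangle\ge-D\quad\text{for all }\theta\in\Theta.\tag{1}$$

Exact minimisation, the rule of Adhikari et al. (2026b), satisfies (1). So does any descent method run to approximate stationarity. The rule may be randomised and may depend on the past.

Suppose $w_i$ is obtained on draw number $n_i$, during cycle $t(i)$. Write $\vartheta_i=\theta_{t(i)}$. Let $U_i$ be the set of programs that are admissible just before this draw, and let $A_i=p_{\vartheta_i}(U_i)$ be the *admission probability*.

### 3.3 Discovery Cost

**Definition 4 (Yield and Discovery Cost).** Draw a Poisson($x$) number of independent programs from $p_\theta$. The *yield* $Y(x,\theta)$ is the expected size of the largest separated set of elite programs in this sample. The *log discovery cost* and its integral are
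$$T_u(\theta)=\log\min\{x:Y(x,\theta)\ge u\},\qquad I_D(\theta)=\int_0^D T_u(\theta)\,du.$$

The yield is nondecreasing and 1-Lipschitz in $x$. It vanishes at $0$ and is unbounded, so $T_u$ is well defined for $u>0$. These quantities describe a *frozen* generator and do not depend on the history of the process.

**Definition 5 (Stationarity).** A point $\theta\in\Theta$ is *$(\varepsilon,B)$-stationary* for $f:\Theta^+\to\mathbb R$ if some vector $v$ with $\|v\|\le B$ satisfies
$$\langle v,\theta'-\theta\rangle\ge-\varepsilon\quad\text{for all }\theta'\in\Theta,\tag{S1}$$
$$f(\theta')\le f(\theta)+\langle v,\theta'-\theta\rangle+B\|\theta'-\theta\|^2+\varepsilon\quad\text{for all }\theta'\in\Theta^+.\tag{S2}$$
It is *stationary* if this holds with $\varepsilon=0$ for some $B$. In that case $f(\theta)$ is a *stationary value*.

If $f$ is differentiable at a stationary point, (S2) forces $v=\nabla f(\theta)$. Then (S1) is the usual first-order condition for minimising $f$ over $\Theta$. For Lipschitz $f$, a stationary point is also stationary in the sense of Clarke.

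## 4 Main Theoretical Results

### 4.1 The Training Loss Majorises the Discovery Cost

Put $u_i=(\kappa+1)i+\kappa m$, $y_i=\log(i/A_i)$ and $\Lambda_D=\sum_{i\le D}|w_i|$.

**Theorem 1 (Majorisation).** *Almost surely there are infinitely many admissions, and $y_i\le T_{u_i}(\vartheta_i)$ for every $i$. For each $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds simultaneously for all $D\ge1$ and $\theta\in\Theta^+$:*
$$I_D(\theta)\le\sum_{i\le D}y_i-\sum_{i\le D}\bigl[\ell_{\vartheta_i}(w_i)-\ell_\theta(w_i)\bigr]+r_D,\tag{2}$$
*where $r_D=d\log(1+4\rho K\Lambda_D)+3\log\Lambda_D+\log(2/\delta)+2$.*

*Proof sketch.* The conditional law of $w_i$ is $p_{\vartheta_i}$ restricted to $U_i$. We compare it with the law of $D$ draws from $p_\theta$ conditioned to be distinct, elite and separated. A hard-core model argument bounds the probability of that conditioning event by $D!\,e^{-I_D(\theta)}$. Markov's inequality for the likelihood ratio then gives (2). See Appendix A.2.

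**Remark 1 (One cycle).** Suppose the first cycle admits $D\ge1$ programs and fine-tuning lowers their mean loss by $\Delta$. Then (2) gives
$$\frac1D\int_0^DT_u(\theta_1)\,du\le\frac1D\sum_{i\le D}T_{u_i}(\theta_0)-\Delta+\frac{r_D}{D}.$$
Up to the rescaling $i\mapsto u_i$ and the last term, each nat of training loss divides the geometric-mean discovery cost by $e$.

### 4.2 Asymptotic Stationarity for Arbitrary Verifiers

A set of integers has *logarithmic density zero* if the sum of $1/i$ over its members $i\le n$ is $o(\log n)$.

**Theorem 2 (Stationarity).** *There is a constant $B$ such that the following holds almost surely, for every batch size $N$. For each $\varepsilon>0$, the parameter $\vartheta_i$ is $(\varepsilon,B)$-stationary for $T_i(\cdot)/\log i$ for all $i$ outside a set of logarithmic density zero.*

*Proof sketch.* By Theorem 1, a shift of the mean training loss lies above the log discovery cost. The gap between them at the current parameter is subtracted from a nonnegative potential. The only opposing term is the growth of $T_u$ in $u$, and monotonicity makes that term negligible on average. A small gap makes the gradient of the loss an approximate supergradient of the cost. See Appendix A.4.

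### 4.3 Convergence and Improvement of the Discovery Exponent

A single limiting exponent requires that frozen generators have exponents.

**Assumption 3 (Discovery Exponent).** The limit $V(\theta)=\lim_{u\to\infty}T_u(\theta)/\log u$ exists for every $\theta\in\Theta^+$, and the set of stationary values of $V$ contains no interval.

**Theorem 3 (Discovery Law).** *Suppose Assumption 3 holds.*

1. ***Convergence.*** *For every $N$, almost surely there is a stationary value $V^*>1$ of $V$, possibly random, such that*
$$n_D=D^{V^*+o(1)},\qquad D_t=t^{1/V^*+o(1)}.$$
*Along a set of indices $i$ of natural density one, $V(\vartheta_i)\to V^*$, the distance from $\vartheta_i$ to the stationary set tends to zero, and $A_i=i^{1-V^*+o(1)}$.*

2. ***Strict improvement.*** *Suppose $\theta_0$ is not stationary and the first fine-tuning step minimises the loss exactly. Then there is $\eta>0$ such that $\mathbb P\bigl(V^*\le V(\theta_0)-\eta\bigr)\to1$ as $N\to\infty$.*

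3. ***Local trapping.*** *Suppose each $\theta_t$ is joined to $\theta_{t+1}$ by a continuous path in $\Theta$ on which $J_{D_{t+1}}\le J_{D_{t+1}}(\theta_t)$. Let $z>V(\theta_0)$. With probability tending to one as $N\to\infty$, all iterates lie in the connected component of $\{\theta\in\Theta:V(\theta)<z\}$ that contains $\theta_0$.*

*Proof sketch.* Divide the surrogate by $\log D!$. Near a non-stationary level its gap is bounded below, so its value at the iterates cannot cross that level upwards. Such levels are dense, which forces convergence. A non-stationary start gives a fixed decrease in the first cycle, and a barrier preserves that decrease forever. See Appendix A.5.

Part 1 with $\Theta=\{\theta_0\}$ shows that the frozen model needs $D^{V(\theta_0)+o(1)}$ draws. Part 2 therefore gives a saving by a factor of at least $D^{\eta-o(1)}$. The hypothesis of Part 3 covers gradient flow and all convex losses. Under it, every strict local minimum of $V$ is a trap.

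The next result verifies Assumption 3 for a large class. "Definable" means first-order definable, with real parameters, in the real field with exponentiation. Networks built from softmax, layer normalisation and SiLU are definable.

**Proposition 4 (Context-Free Verifiers).** *Suppose the filter is exact deduplication and $\mathcal E$ is an unambiguous context-free language. Suppose the next-token law depends on the prefix only through the state of a fixed finite automaton, as with a finite context window. Suppose also that $\Theta$, $\Theta^+$ and the next-token probabilities are definable. Then Assumption 3 holds, $V$ has finitely many stationary values, and*
$$\frac1{V(\theta)}=s(\theta):=\inf\Bigl\{s:\sum_{a\in\mathcal E}p_\theta(a)^s<\infty\Bigr\}.$$

*Proof sketch.* Stacking partial derivation trees gives an approximately supermultiplicative count, so the exponent exists. Convergence of the series is a definable condition. See Appendix A.6.

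We can now say what the projection error of a restricted family controls. Let $\mathrm{KL}_t=\mathrm{KL}(\hat p_t\,\|\,p_{\theta_t})$, where $\hat p_t$ is uniform on $\mathcal L\cup\{w_1,\dots,w_{D_t}\}$.

**Corollary 5 (Projection Error and Admission Rate).** *Under Assumption 3 and exact deduplication, almost surely $\mathrm{KL}_t=(V^*-1+o(1))\log D_t$. Hence, along a set of indices of density one,*
$$A_i=\exp\bigl(-(1+o(1))\,\mathrm{KL}_{t(i)}\bigr).$$

In particular, the mean training loss per program divided by $\log D_t$ is a consistent estimator of $V^*$. The proof is in Appendix A.7.

### 4.4 Global Optimality with Sufficient Memory

Consider a deterministic automaton with finite state set $\mathcal Q$, in which some state–token pairs are *allowed*. A program is elite if all its steps are allowed. Assume that:

- the allowed transitions on $\Sigma$ make $\mathcal Q$ strongly connected;
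- some state allows two tokens of $\Sigma$;
- some state allows the end token.

The generator uses a next-token law $\pi_q$ in state $q$, parametrised by the probabilities of the tokens in $\Sigma$. Each $\pi_q$ ranges over a polytope $\Theta_q$ of strictly positive laws, and $\Theta=\prod_q\Theta_q$.

**Theorem 6 (Global Optimality).** *In this setting, with exact deduplication, $V^*=\min_\Theta V$ almost surely. This holds for every initial parameter, static corpus and batch size. If each $\Theta_q$ consists of all laws whose entries are at least $\epsilon$, then $V^*\to1$ as $\epsilon\to0$.*

*Proof sketch.* The number $s(\theta)$ is the value of $s$ at which a nonnegative matrix has spectral radius one. At a stationary point, each row maximises a concave function. A Perron eigenvector then certifies global optimality. See Appendix A.8.

## 5 An Exactly Solved Case Study

Let $\Sigma=\{0,1,2\}$, and call a program elite if it contains no $2$. Fix $\epsilon\in(0,1/3)$. For $x\in[\epsilon,1-\epsilon]$, let the generator draw tokens independently with
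$$\pi(\mathrm{end})=\tfrac13,\qquad\pi(0)=\tfrac23(1-x),\qquad\pi(1)=\pi(2)=\tfrac x3.$$
This generator cannot tell the useful token $1$ from the faulty token $2$. Write $C_t=p_{\theta_t}(\mathcal E)$ for the elite concentration.

**Proposition 7 (An Explicit Plateau).** *With exact deduplication and exact minimisation, for every start and batch size, almost surely $x_t\to1/3$, $C_t\to3/4$ and $D_t=t^{1/2+o(1)}$.*

The proof is in Appendix A.9.

**Interpretation.** Start at $x=\epsilon$. The frozen model has elite concentration $1/(1+\epsilon)$. It makes $t^{s+o(1)}$ discoveries, where $s\to0$ as $\epsilon\to0$. Self-training raises this exponent to $1/2$ and *lowers* the elite concentration to $3/4$.

The ideal CE operator is $x\mapsto\max\{\epsilon,x/(2-x)\}$, and its only fixed point is $\epsilon$. So the filtered process need not converge to a CE fixed point. A plateau in $C_t$ also need not mark the largest elite concentration that the family can represent. The closeness of $3/4$ to the plateau reported by Adhikari et al. (2026b) is a coincidence of the chosen constants.

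## 6 Discussion and Limitations

**Relation to classical CE theory.** Refitting to successful samples with their multiplicities is an EM algorithm for the probability of one success. Theorem 1 gives the corresponding principle after duplicates are removed. The objective becomes the cost of $D$ distinct successes, where $D$ is the current corpus size. Section 5 shows that the two objectives can move the generator in opposite directions.

**Limitations.** (i) Theorem 1 is non-asymptotic, but its error per program is small only when $D$ is large compared with $d\log\Lambda_D$. The other results are asymptotic and make no numerical prediction for short experiments. (ii) A filter with a finite hash range or finitely many possible shingles has finite capacity. Assumption 2(b) idealises that capacity as infinite. (iii) The verifier is deterministic and the logits are bounded. (iv) Theorem 3 needs Assumption 3, whereas Theorems 1 and 2 do not. (v) Outside the setting of Theorem 6, we do not exclude convergence to a stationary point that is not a local minimum.

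## 7 Conclusion

Novelty-filtered self-training performs majorisation–minimisation on the cost of discovering distinct elite programs. Under Assumption 3 it has a limiting discovery exponent, and with large batches it improves on a non-stationary base model by a polynomial factor. With sufficient finite-state memory, the exponent is the best in the family. Unbounded logits, noisy verifiers and the avoidance of saddle points remain open.

## Appendix A: Full Proofs

### A.1 Two Lemmas on Frozen Generators

Put $c_0=e^{-K}$. Every token, including the end token, has probability between $c_0$ and $1-c_0$. Each token therefore contributes between $c_0$ and $K$ to $\ell_\theta$, and
$$p_\theta(|a|>h)\le e^{-c_0h}\qquad(h=0,1,\dots).\tag{3}$$

**Lemma 8.** *There are $c_1<\infty$ and $s_0\in(0,1)$ such that, for all $\theta,\theta'\in\Theta^+$:*

1. *$T_u(\theta)\ge\log u$ for $u>0$, and $T_u(\theta)\le c_1\log u$ for $u\ge2$;*
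2. *$T_u(\theta')\le T_{u+1}(\theta)+c_1\|\theta-\theta'\|\log u$ for $u\ge2$;*
3. *$\sum_ap_\theta(a)^{s_0}\le c_1$ and $Y(x,\theta)\le c_1x^{s_0}$.*

*Proof.* **Part 1.** The lower bound follows from $Y(x,\theta)\le x$. For the upper bound, apply Assumption 2(b) with $D=\lceil2u\rceil$. Each of the resulting programs has probability at least $D^{-KR}$. At $x=D^{KR}$, each appears in the sample with probability at least $1-1/e>1/2$. Hence $Y(x,\theta)\ge u$.

**Part 2.** Let $x=e^{T_{u+1}(\theta)}$ and $h=\lceil c_0^{-1}\log x\rceil=O(\log u)$. By (3), the sample from $p_\theta$ contains on average at most one program longer than $h$. Programs of length at most $h$ alone therefore give yield at least $u$. On these programs, $p_{\theta'}\ge e^{-Kh\|\theta-\theta'\|}p_\theta$. So a Poisson sample from $p_{\theta'}$ with mean size $xe^{Kh\|\theta-\theta'\|}$ can be coupled to contain all the short programs of the first sample.

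**Part 3.** By Hölder's inequality and (3), for $0<s<1$,
$$\sum_{|a|=h}p_\theta(a)^s\le\bigl(|\Sigma|^{1-s}e^{-c_0s}\bigr)^{h-1}.$$
This is summable in $h$ for some $s=s_0$ close to $1$. Finally, $Y(x,\theta)\le\sum_a\min\{1,xp_\theta(a)\}\le x^{s_0}\sum_ap_\theta(a)^{s_0}$. ∎

**Lemma 9.** *Let $Z_D(\theta)$ be the sum of $\prod_{a\in S}p_\theta(a)$ over separated sets $S\subset\mathcal E$ of size $D$. Then $Z_D(\theta)\le e^{-I_D(\theta)}$.*

*Proof.* Fix $\theta$ and write $p=p_\theta$. For a finite set $\mathcal E'\subset\mathcal E$, let
$$\Xi(x)=\sum_{S\subset\mathcal E'\text{ separated}}\ \prod_{a\in S}xp(a).$$
Choose a random separated set $S$ with probability proportional to its term in this sum. Then $\mathbb E|S|=x\,\Xi'(x)/\Xi(x)$.

Reveal the membership of the elements of $\mathcal E'$ one at a time. Deleting $a$ maps the separated sets containing $a$ injectively to separated sets omitting $a$, and divides their weights by $xp(a)$. So, given what has been revealed, $a$ belongs to $S$ with probability at most
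$$\frac{xp(a)}{1+xp(a)}\le1-e^{-xp(a)}.$$
In the Poisson sample, programs appear independently with probabilities $1-e^{-xp(a)}$. Hence $S$ can be coupled as a subset of that sample, and $\mathbb E|S|\le Y(x,\theta)$.

Integrate up to $x=e^{T_D(\theta)}$, where $Y(x,\theta)=D$. Since $Y(x',\theta)\ge u$ exactly when $x'\ge e^{T_u(\theta)}$, Tonelli's theorem gives
$$\log\Xi(x)\le\int_0^xY(x',\theta)\frac{dx'}{x'}=\int_0^D\bigl(\log x-T_u(\theta)\bigr)du=D\log x-I_D(\theta).$$
Keep only the terms of $\Xi$ with $|S|=D$, divide by $x^D$, and let $\mathcal E'\uparrow\mathcal E$. ∎

### A.2 Proof of Theorem 1

**Admission probability.** After $i-1$ admissions, fewer than $m+i$ programs are stored. Let $U$ be the admissible set. By Assumption 2(a), a separated set of elite programs has at most $\kappa(m+i)$ members outside $U$. Therefore
$$Y(x,\theta)\le\kappa(m+i)+x\,p_\theta(U).$$
Taking $x=e^{T_{u_i}(\theta)}$ gives
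$$p_\theta(U)\ge i\,e^{-T_{u_i}(\theta)}\ge u_i^{-c_1}\qquad\text{for all }\theta\in\Theta^+.\tag{4}$$
So every $n_i$ is almost surely finite, and $y_i\le T_{u_i}(\vartheta_i)$.

**Likelihood ratio.** Let $\mathcal H_i$ be generated by $n_i$ and the history strictly before draw $n_i$. It determines $w_1,\dots,w_{i-1}$, as well as $\vartheta_j$ and $U_j$ for $j\le i$. The event $\{n_i=n\}$ says that exactly $i-1$ admissions precede draw $n$ and that this draw is admissible. Hence
$$h_i(a):=\mathbb P(w_i=a\mid\mathcal H_i)=p_{\vartheta_i}(a)\,\mathbf 1[a\in U_i]/A_i.\tag{5}$$

Fix $D$ and $\theta$. For distinct elite programs that form a separated set, put
$$\mu(a_1,\dots,a_D)=\frac{e^{I_D(\theta)}}{D!}\prod_ip_\theta(a_i),$$
and put $\mu=0$ otherwise. By Lemma 9, $\mu$ has total mass at most one. Let $\mu_j$ be its marginal on the first $j$ coordinates. By (5),
$$\mathbb E\left[\frac{\mu_j(w_1,\dots,w_j)}{\prod_{i\le j}h_i(w_i)}\,\middle|\,\mathcal H_j\right]\le\frac{\mu_{j-1}(w_1,\dots,w_{j-1})}{\prod_{i<j}h_i(w_i)}.$$
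Thus $L_D(\theta)=\mu(w_1,\dots,w_D)/\prod_ih_i(w_i)$ has mean at most one. Its logarithm is
$$\log L_D(\theta)=I_D(\theta)-\sum_{i\le D}y_i+\sum_{i\le D}\bigl[\ell_{\vartheta_i}(w_i)-\ell_\theta(w_i)\bigr].$$

**Uniformity.** For each integer $\Lambda\ge1$, partition $\Theta^+$ into at most $(1+4\rho K\Lambda)^d$ cells of diameter at most $1/(K\Lambda)$. For each cell and each $D\le\Lambda$, choose a point $\theta^\circ$ of the cell where $I_D$ is within $1$ of its supremum on the cell. That supremum is finite by Lemma 8.

By Markov's inequality and a union bound, all these points satisfy
$$L_D(\theta^\circ)\le2\Lambda^3(1+4\rho K\Lambda)^d/\delta,$$
except with probability at most $\sum_\Lambda\delta/(2\Lambda^2)<\delta$.

Given $D$ and $\theta$, take $\Lambda=\Lambda_D\ge D$ and the cell containing $\theta$. The function $\sum_{i\le D}\ell_\theta(w_i)$ is $K\Lambda_D$-Lipschitz, so it varies by at most $1$ on the cell. Therefore $\log L_D(\theta)\le\log L_D(\theta^\circ)+2\le r_D$, which is (2). ∎

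### A.3 The Surrogate

Define
$$F_D(\theta)=J_D(\theta)+\sum_{i\le D}\bigl[y_i-\ell_{\vartheta_i}(w_i)\bigr],\qquad\Phi_t=F_{D_t}(\theta_t),\qquad W_D=\log D!.$$
The functions $F_D$ and $J_D$ differ by a constant. Every program admitted in cycle $t$ has $\vartheta_i=\theta_t$. So (1) gives
$$\Phi_{t+1}\le F_{D_{t+1}}(\theta_t)=\Phi_t+\sum_{D_t<i\le D_{t+1}}y_i.\tag{6}$$

**Lemma 10.** *There is a constant $B$ with the following property. For each $\delta\in(0,1/2)$, there are a number $D(\delta)$ and an event $\Omega_\delta$ of probability at least $1-2\delta$ on which, for all $D\ge D(\delta)$ and $\theta,\theta'\in\Theta^+$,*
$$|w_D|\le B\log D,\qquad\|\nabla F_D(\theta)\|\le BW_D,$$
$$F_D(\theta)\ge I_D(\theta)-B\log D,\tag{7}$$
$$F_D(\theta')\le F_D(\theta)+\langle\nabla F_D(\theta),\theta'-\theta\rangle+BW_D\|\theta'-\theta\|^2.\tag{8}$$
*Neither $B$ nor $D(\delta)$ depends on $N$ or on the fine-tuning rule.*

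*Proof.* By (3), (4) and (5), $\mathbb P(|w_i|>h)\le u_i^{c_1}e^{-c_0h}$. So, with probability at least $1-\delta$,
$$|w_i|\le\bigl\lceil c_0^{-1}\log\bigl(u_i^{c_1}\,i(i+1)/\delta\bigr)\bigr\rceil\qquad\text{for all }i.$$
Let $\Omega_\delta$ be the intersection of this event with the event of Theorem 1. For $D\ge1/\delta$ we obtain $|w_D|=O(\log D)$, $\Lambda_D=O(W_D)$ and $r_D=O(\log D)$, with constants independent of $\delta$ and $N$.

Inequality (7) follows from (2), because the loss on $\mathcal L$ is nonnegative. The gradient and Hessian of $F_D$ have norm at most $K(\Lambda_D+\sum_{a\in\mathcal L}|a|)$. This gives the remaining bounds. ∎

Since $\delta$ is arbitrary, it suffices to prove each almost sure statement below on $\Omega_\delta$.

### A.4 Proof of Theorem 2

Put $b=(\kappa+1)(N+1)+\kappa m$. If $t(i)=t$ and $D_t\ge1$, then $D_t<i\le u_i\le bD_t$. Define
$$\omega_D=\sup_{\theta\in\Theta^+}\Bigl[T_{bD}(\theta)-\frac{I_D(\theta)}D\Bigr]+\frac{B\log D}D\ \ge0.$$

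**Step 1: the cost varies slowly on average.** We claim that
$$\sum_{D\le n}\omega_D/D=o(\log^2n).\tag{9}$$
Fix $\eta\in(0,1)$ and a finite $\eta$-net $\mathcal N$ of $\Theta^+$. For $\eta D\ge e$, Lemma 8(1) gives $\int_0^{\eta D}T_u\,du\ge0$. Hence
$$I_D(\theta)/D\ge(1-\eta)T_{\eta D}(\theta)\ge T_{\eta D}(\theta)-c_1\eta\log D.$$
Apply Lemma 8(2) twice to replace $\theta$ by a nearby net point. For large $D$ this yields
$$\omega_D\le4c_1\eta\log D+\sum_{\theta\in\mathcal N}\bigl[T_{2bD}(\theta)-T_{\eta D/2}(\theta)\bigr].$$
On a block $2^k\le D<2^{k+1}$, the weights $1/D$ sum to at most one. Each bracket is at most $T_{2^{k+j}}(\theta)-T_{2^{k-j}}(\theta)$, for an integer $j$ that depends only on $b$ and $\eta$. Summed over $k\le\log_2n$, these differences telescope to $O(\log n)$. The left side of (9) is therefore at most $4c_1\eta\log^2n+O_\eta(\log n)$. Letting $\eta\to0$ proves (9).

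**Step 2: the gap is small on average.** Consider only cycles with $D_t$ sufficiently large, and in particular $D_t\ge\max\{N,D(\delta)\}$. Put
$$\bar M_t=\Phi_t/D_t,\qquad g_t=\bar M_t+\omega_{D_t}-T_{bD_t}(\theta_t),\qquad\bar\lambda_t=1-D_t/D_{t+1}.$$
By (7) and Lemma 8(1), $g_t\ge0$ and $\bar M_t\ge0$. By (6) and the bound $y_i\le T_{bD_t}(\theta_t)$,
$$\bar M_{t+1}\le\bar M_t+\bar\lambda_t(\omega_{D_t}-g_t).$$
The sum of $1/i$ over the admissions of cycle $t$ lies between $\bar\lambda_t$ and $2\bar\lambda_t$. Each integer equals $D_{t(i)}$ for at most $N$ indices $i$. Summing the last display and using (9) therefore gives
$$\sum_{i\le n}\frac{g_{t(i)}+\omega_{D_{t(i)}}}{i}=o(\log^2n),$$
where finitely many initial terms are omitted.

Call $i$ *bad* if its numerator exceeds $\varepsilon\log i$. For every $\eta>0$, the sum of $1/i$ over bad $i\in[n^\eta,n]$ is $o(\log n)$. The indices below $n^\eta$ contribute at most $\eta\log n+1$. So the bad indices have logarithmic density zero.

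**Step 3: a small gap gives stationarity.** Let $i$ be large and not bad. Write $t=t(i)$ and $D=D_t$. By (7), (8) and the definition of $\omega_D$, for all $\theta\in\Theta^+$,
$$T_i(\theta)\le\frac{F_D(\theta)}D+\omega_D\le T_{bD}(\theta_t)+g_t+\Bigl\langle\frac{\nabla F_D(\theta_t)}D,\theta-\theta_t\Bigr\rangle+B\log i\,\|\theta-\theta_t\|^2.$$
Also $T_{bD}(\theta_t)\le I_D(\theta_t)/D+\omega_D\le T_i(\theta_t)+\omega_D$. Dividing by $\log i$ gives (S2) with $v=\nabla F_D(\theta_t)/(D\log i)$, and $\|v\|\le B$. Condition (1) gives (S1) once $1/\log i\le\varepsilon$. ∎

### A.5 Proof of Theorem 3

By Lemma 8(2), $V$ is Lipschitz. The same bound, applied on finite nets, shows that $T_u/\log u\to V$ uniformly on $\Theta^+$. By Lemma 8(3), $V\ge1/s_0>1$.

Put $G_D=F_D/W_D$. By uniform convergence and (7), there is a deterministic sequence $e_D\downarrow0$, independent of $N$, such that on $\Omega_\delta$, for $D\ge D(\delta)$ and all $\theta\in\Theta^+$,
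$$G_D(\theta)\ge V(\theta)-e_D,\qquad T_{u_D}(\theta)\le(V(\theta)+e_D)\log D,\qquad D/W_D\le e_D,\tag{10}$$
$$J_0(\theta)+\sum_{i\le D}T_{u_i}(\theta)\le(V(\theta)+e_D)W_D.\tag{11}$$

For $D_t\ge D(\delta)$, define
$$M_t=G_{D_t}(\theta_t),\quad M_t'=G_{D_{t+1}}(\theta_t),\quad\gamma_t=M_t-V(\theta_t),\quad\lambda_t=1-W_{D_t}/W_{D_{t+1}}.$$
Then (6), (10) and Theorem 1 give
$$\gamma_t\ge-e_{D_t},\qquad M_{t+1}\le M_t'\le M_t-\lambda_t(\gamma_t-e_{D_t}).\tag{12}$$
With $v=\nabla G_{D_t}(\theta_t)$, conditions (1), (8) and (10) show that
$$\theta_t\text{ is }(|\gamma_t|+e_{D_t},B)\text{-stationary for }V.\tag{13}$$
We also use a compactness fact. A limit of $(\varepsilon_k,B)$-stationary points with $\varepsilon_k\to0$ is stationary, as one sees by passing to a convergent subsequence of the vectors $v$.

**Barrier claim.** *Let $z$ be a real number that is not a stationary value. There is $D_*=D_*(z,\delta)$, independent of $N$, such that the following holds on $\Omega_\delta$. If $D_t\ge D_*$ and $M_t\le z$, then $M_k\le z$ and $M'_k\le z$ for all $k\ge t$.*

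By compactness, there is $\beta>0$ such that no $(2\beta,B)$-stationary point has $|V-z|\le2\beta$. Choose $D_*\ge D(\delta)$ with $e_{D_*}\le\beta/2$. There are two cases.

- If $M_t<z-\beta$, then (12) gives $M_t'\le M_t+2e_{D_t}\le z$.
- If $z-\beta\le M_t\le z$, then $\gamma_t>\beta$. Otherwise $|\gamma_t|\le\beta$, and (13) would make $\theta_t$ a $(2\beta,B)$-stationary point with $|V(\theta_t)-z|\le2\beta$. So (12) gives $M_t'\le M_t\le z$.

In both cases $M_{t+1}\le M_t'\le z$. The claim follows by induction.

**Part 1: the parameters.** By (12), $M_t$ is bounded below and $M_{t+1}\le\max\{M_t,\max V+e_{D_t}\}$. So the sequence is bounded. If its lower and upper limits differed, Assumption 3 would give a non-stationary value strictly between them, contradicting the barrier claim. Hence $M_t$ converges. Call its limit $V^*$.

By (12), $\limsup_tV(\theta_t)\le V^*$. Therefore
$$y_i/\log i\le V(\vartheta_i)+o(1)\le V^*+o(1).\tag{14}$$
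On the other hand, summing (6) gives
$$\sum_{i\le D_t}y_i\ge\Phi_t-\Phi_0=(V^*-o(1))W_{D_t}.$$
Since $y_i\ge0$ and $D_{t+1}-D_t\le N$, the same lower bound holds with every large $D$ in place of $D_t$.

Together with (14), this shows that for each $\varepsilon>0$ only $o(D)$ indices $i\le D$ have $y_i<(V^*-\varepsilon)\log i$. A diagonal argument gives a set of density one along which $y_i/\log i\to V^*$. Along this set, $A_i=i^{1-V^*+o(1)}$, and (14) gives $V(\vartheta_i)\to V^*$. Hence $\gamma_{t(i)}\to0$ along it. By (13) and compactness, every limit point of these $\vartheta_i$ is stationary and has value $V^*$.

**Part 1: the number of draws.** For the upper bound, fix a rational $\alpha>1$. Consider the first $\lceil2i^{\alpha-1}\log i\rceil$ draws after $n_{i-1}$. The event that all of them have conditional admission probability at least $i^{1-\alpha}$ and all are rejected has probability at most $i^{-2}$. By Borel–Cantelli it occurs for only finitely many $i$.

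If $\alpha>V^*$, then (4), (10) and $\limsup V(\theta_t)\le V^*$ show that, for large $i$, every draw after $n_{i-1}$ and up to $n_i$ has admission probability at least $i^{1-\alpha}$. Summing the waiting times gives $n_D\le D^{\alpha+o(1)}$.

For the lower bound, fix rationals $1<\alpha'<\alpha$. Among the first $2^{j\alpha'}$ draws, count those that are admitted and have conditional admission probability at most $2^{j(1-\alpha)}$. This count has mean at most $2^{j(1+\alpha'-\alpha)}$. By Markov's inequality and Borel–Cantelli, it is eventually less than $2^{j-1}$.

If $\alpha<V^*$, then for large $j$ at least half of the indices $i\in(2^j,2^{j+1}]$ have $A_i\le2^{j(1-\alpha)}$. Hence $n_{2^{j+1}}>2^{j\alpha'}$ for large $j$.

The two bounds give $n_D=D^{V^*+o(1)}$. Since $n_{D_t}\le Nt<n_{D_t+1}$, they also give $D_t=t^{1/V^*+o(1)}$.

**Part 2.** The first cycle is an initial segment of the process with frozen parameter $\theta_0$. So $D_1\to\infty$ in probability as $N\to\infty$. It therefore suffices to prove the conclusion on $\Omega_\delta$ when $D_1$ exceeds a threshold independent of $N$.

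Write $G=G_{D_1}$ and $e=e_{D_1}$. By (11), $G(\theta_0)\le V(\theta_0)+e$. Together with (8) and (10), this shows that $v=\nabla G(\theta_0)$ satisfies (S2) for $V$ at $\theta_0$, with error $2e$.

By compactness, $\theta_0$ is not $(\varepsilon_0,B)$-stationary for some $\varepsilon_0>0$. So when $2e\le\varepsilon_0$, some $\theta'\in\Theta$ has $\langle v,\theta'-\theta_0\rangle<-\varepsilon_0$. Put
$$\xi=\min\{1,\varepsilon_0/(8B\rho^2)\},\qquad\eta=\xi\varepsilon_0/6.$$
These numbers do not depend on $\delta$ or $N$. Exact minimisation and (8) give
$$M_1\le G\bigl(\theta_0+\xi(\theta'-\theta_0)\bigr)\le V(\theta_0)+e-\xi\varepsilon_0+4B\rho^2\xi^2\le V(\theta_0)+e-3\eta.$$
Choose a non-stationary value $z\in(V(\theta_0)-2\eta,V(\theta_0)-\eta)$. For large $D_1$ we have $M_1\le z$, and the barrier claim gives $V^*\le z$.

**Part 3.** Choose a non-stationary value $z'\in(V(\theta_0),z)$. On $\Omega_\delta$ and for large $D_1$, (11) gives $G_{D_1}(\theta_0)\le z'$. The barrier claim then gives $G_{D_{t+1}}(\theta_t)\le z'$ for every $t\ge0$. Along the path from $\theta_t$ to $\theta_{t+1}$,
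$$V\le G_{D_{t+1}}+e_{D_1}\le z'+e_{D_1}<z.$$
The concatenated paths therefore stay in one component of $\{V<z\}$. ∎

### A.6 Proof of Proposition 4

Take an unambiguous grammar for $\mathcal E$ in Chomsky normal form. Form its product with the generator's deterministic automaton, and delete the nonterminals that occur in no complete derivation. Elite programs now correspond bijectively to derivation trees. Each leaf rule determines a token $\sigma$ and a state $q$. Give that rule the cost $-\log\pi_\theta(\sigma\mid q)\in[c_0,K]$. The cost of a tree is then the loss of its program.

**Existence of the exponent.** Fix $\theta$, and let $\nu(y)$ count the complete trees of cost at most $y$. An *$X$-context* is a tree with root $X$ and exactly one unexpanded leaf, also labelled $X$. The one-node context is allowed. Let $k_X(y)$ count the $X$-contexts of cost at most $y$.

Fix a complete tree containing $X$, and insert a context at a fixed occurrence of $X$. The resulting tree and the position of the lower copy of $X$ determine the context. Hence, for $y\ge1$,
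$$k_X(y)\le O(y)\,\nu(y+O(1)).\tag{15}$$
Also $\nu(y)\le c_1e^{s_0y}$ by Lemma 8(3).

In a context of cost at most $y$, the path from the root to the unexpanded leaf has length at most $y/c_0$. A stack of $j$ contexts, together with these $j$ lengths, determines its pieces. Therefore
$$k_X(jy)\ge\bigl(k_X(y)/(1+y/c_0)\bigr)^j.$$
Since $k_X$ is nondecreasing, for every $y>0$ we obtain
$$\liminf_{y'\to\infty}\frac{\log k_X(y')}{y'}\ge\frac{\log k_X(y)-\log(1+y/c_0)}y.$$
So $s_X=\lim_y y^{-1}\log k_X(y)$ exists. Put $s=\max_Xs_X$. By (15), $\nu(y)\ge e^{(s-o(1))y}$.

For the converse, cut a tree with root $X$ at a deepest node labelled $X$. This leaves an $X$-context, one rule, and at most two subtrees in which $X$ does not occur. By induction on the number of nonterminals, every tree is described by a bounded number of rules and contexts, whose costs add up to its own. Summing over the polynomially many integer roundings of these costs gives $\nu(y)\le e^{(s+o(1))y}$.

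Thus $\nu(y)=e^{(s+o(1))y}$, and $s$ is the abscissa of convergence $s(\theta)$. Assumption 2(b) gives $s>0$, and $s\le s_0<1$. Under exact deduplication,
$$Y(x,\theta)=\sum_{a\in\mathcal E}\bigl(1-e^{-xp_\theta(a)}\bigr),\qquad\tfrac12\min\{1,r\}\le1-e^{-r}\le\min\{1,r\}.\tag{16}$$
Grouping programs by the integer part of their cost gives $Y(x,\theta)=x^{s+o(1)}$. Hence $V(\theta)=1/s(\theta)$.

**Stationary values.** For $s>0$, the series $\sum_{\mathcal E}p_\theta(a)^s$ converges exactly when the system
$$z_X\ge\sum_{X\to X'X''}z_{X'}z_{X''}+\sum_{X\to(\sigma,q)}\pi_\theta(\sigma\mid q)^s$$
has a finite nonnegative solution. Indeed, a solution bounds the sums over trees, by induction on height. Conversely, if the series converges, then the sum over trees rooted at each nonterminal is finite, and these sums solve the system. So $V$ is definable, and so is its stationary set.

The real exponential field is o-minimal (Wilkie, 1996). We use three consequences (van den Dries, 1998): an infinite definable subset of $\mathbb R$ contains an interval; a definable surjection has a definable section; and a definable function of one variable is differentiable at all but finitely many points.

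If there were infinitely many stationary values, these facts would give a curve $\zeta$ of stationary points, defined on an interval, with $V(\zeta(z))=z$. The curve would be differentiable at some interior point $z$. Let $v$ witness the stationarity of $\zeta(z)$. Applying (S1) on both sides of $z$ gives $\langle v,\zeta'(z)\rangle=0$. Then (S2) gives $z'-z\le o(|z'-z|)$ as $z'\downarrow z$, which is impossible. ∎

### A.7 Proof of Corollary 5

We have $\mathrm{KL}_t=J_{D_t}(\theta_t)/(m+D_t)-\log(m+D_t)$. So it suffices to prove $J_{D_t}(\theta_t)=(V^*+o(1))W_{D_t}$. By (1), for $t\le t'$,
$$J_{D_{t'}}(\theta_{t'})\le J_{D_t}(\theta_t)+\sum_{D_t<i\le D_{t'}}\ell_{\vartheta_i}(w_i).\tag{17}$$

**Upper bound.** Fix a rational $\varepsilon>0$ and put $x_i=\exp T_{i^{1+\varepsilon}}(\vartheta_i)$. By (16), the elite programs with $p_{\vartheta_i}(a)<1/x_i$ have total probability at most $2i^{1+\varepsilon}/x_i$. By (4) and (5),
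$$\mathbb P\bigl(\ell_{\vartheta_i}(w_i)>\log x_i\mid\mathcal H_i\bigr)\le2i^\varepsilon e^{T_{u_i}(\vartheta_i)}/x_i=i^{-\varepsilon(V(\vartheta_i)-1)+o(1)}.$$
This tends to zero uniformly, because $V\ge1/s_0$. By the strong law for bounded martingale differences, the event occurs for only $o(D)$ indices $i\le D$. Those indices contribute $o(W_D)$ to the loss, by Lemma 10. For the other indices, $\ell_{\vartheta_i}(w_i)\le((1+\varepsilon)V^*+o(1))\log i$. Apply (17) starting from cycle $0$, and let $\varepsilon\to0$.

**Lower bound.** If the $j$-th most probable elite program has probability $1/x$, then (16) gives $Y(x,\theta)\ge j/2$. So its loss is at least $T_{j/2}(\theta)$. The $w_i$ are distinct, so uniformly in $\theta$,
$$J_D(\theta)\ge\sum_{j\le D}T_{j/2}(\theta)=(V(\theta)-o(1))W_D.$$
By the density-one statement of Theorem 3, for each large $t$ there is $t'\ge t$ with $D_{t'}=(1+o(1))D_t$ and $V(\theta_{t'})=V^*+o(1)$. The sum in (17) is then $o(W_{D_t})$, which proves the lower bound.

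The formula for $A_i$ now follows from Theorem 3 and $V^*>1$. ∎

### A.8 Proof of Theorem 6

Take $\Theta^+$ to consist of all tuples of laws whose entries are at least a sufficiently small positive constant. The graph is strongly connected and has a branching state, so there are $2^j$ elite programs of length $O(j)$. Thus Assumptions 1 and 2 hold, and Proposition 4 applies.

Let $q\sigma$ denote the successor of state $q$ under the token $\sigma\in\Sigma$. Define the irreducible matrix
$$H(\theta,s)_{qq'}=\sum_{\sigma\text{ allowed at }q,\ q\sigma=q'}\pi_q(\sigma)^s.$$
The series $\sum_{\mathcal E}p_\theta(a)^s$ converges exactly when the spectral radius $\operatorname{spr}H(\theta,s)$ is less than one. By Perron–Frobenius theory, this radius is smooth and has negative derivative in $s$. So $s(\theta)\in(0,1)$ is the solution of $\operatorname{spr}H(\theta,s)=1$, and it is smooth. Moreover, $\nabla V$ is a negative multiple of $\nabla_\theta\operatorname{spr}H$.

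Let $\theta$ be stationary and put $s=s(\theta)$. Let $l,r>0$ be left and right Perron vectors of $H(\theta,s)$ with $\langle l,r\rangle=1$. Define
$$\psi_q(\pi)=\sum_{\sigma\in\Sigma\text{ allowed at }q}\pi(\sigma)^s\,r_{q\sigma}.$$
The gradient of $\operatorname{spr}H$ with respect to $\pi_q$ is $l_q\nabla\psi_q(\pi_q)$. Varying one state at a time in (S1) gives
$$\langle\nabla\psi_q(\pi_q),\pi-\pi_q\rangle\le0\qquad\text{for all }\pi\in\Theta_q.$$
Since $0<s<1$, the function $\psi_q$ is concave. Hence $\psi_q(\pi)\le\psi_q(\pi_q)=r_q$ on $\Theta_q$.

It follows that $H(\theta',s)r\le r$ for every $\theta'\in\Theta$. So $\operatorname{spr}H(\theta',s)\le1$ and $s(\theta')\le s$. Every stationary point therefore minimises $V$, and Theorem 3 gives $V^*=\min_\Theta V$.

For the last assertion, in each state give probability $\epsilon$ to the end token and to every forbidden token of $\Sigma$. Spread the remaining mass evenly over the $d_q\ge1$ allowed tokens of $\Sigma$. Fix $s\in(0,1)$. As $\epsilon\to0$, $H$ tends to an irreducible matrix with row sums $d_q^{1-s}\ge1$, at least one of which exceeds one. Its spectral radius exceeds one. Hence $\max_\Theta s(\theta)>s$ for all small $\epsilon$. ∎

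### A.9 Proof of Proposition 7

This is a one-state instance of Theorem 6. The exponent $s(x)$ solves
$$\bigl(2(1-x)/3\bigr)^s+(x/3)^s=1.$$
By Cauchy–Schwarz, $\sqrt{2(1-x)/3}+\sqrt{x/3}\le1$, with equality only at $x=1/3$. So $V$ has the unique minimiser $1/3$, where it equals $2$. Theorems 3 and 6 give $D_t=t^{1/2+o(1)}$, and $x_{t(i)}\to1/3$ along a set of indices of density one.

The maximum-likelihood parameter is the fraction of $1$s and $2$s among the non-end tokens of the corpus, clipped to $[\epsilon,1-\epsilon]$. A corpus of $D$ distinct programs has $\Omega(D\log D)$ such tokens. By Lemma 10, each new program adds $O(\log D)$ tokens. So $o(D)$ further admissions change the parameter by $o(1)$, and $x_t\to1/3$ along the full sequence.

Finally,
$$p_x(\mathcal E)=\frac13\sum_{k\ge0}\Bigl(\frac{2-x}3\Bigr)^k=\frac1{1+x},$$
so $C_t\to3/4$. ∎
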